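# How many identical markets can a finite population support? Coexistence versus dominance for decisive traders with long memory

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Adaptive traders who choose among identical double auction markets are predicted, in an infinite population, to divide equally between all of them. We determine the steady state market shares of the finite agent based model itself. We consider any fixed number $M$ of fair markets and $N$ identical zero intelligence traders who buy or sell with equal probability. The memory $1/r$ tends to infinity, and the intensity of choice is high: $r^{-2-\varepsilon}\le\beta\le e^{1/r}$.

Learning then sets a natural market size $n_*=(\kappa\log(r\beta)/r)^2$, with $\kappa$ explicit. For $N/n_*\to x\in(0,\infty)$ we prove a large deviation principle for the market shares, with a closed form rate function. Away from $M-1$ explicit thresholds in $x$, exactly $K$ markets share the traders equally and the others have vanishing shares, where $K$ differs from $\min(x,M)$ by less than one. In this regime, single market dominance and full coexistence are the two ends of a cascade of discontinuous transitions.

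## 2 Introduction

When trading venues proliferate, how many of them keep their traders? Nicole, Alorić and Sollich [1] study this question in a model where zero intelligence traders learn from their own scores which double auction to attend. The model was developed for two markets in [2–4]. For three identical markets they find that the population fragments into loyalty groups and that all markets receive equal shares. They remark that one might have expected spontaneous symmetry breaking, but their simulations show none. They go on to ask what happens for a general number of markets.

The analysis in [1] takes the population to be infinite from the outset. A market is then described by its ratio of buyers to sellers, and its size plays no role. Results for finite populations include simulations [1, 2] and a study of two and four traders [4]. Consolidated states are also found for two markets in the infinite population theory [2, 4], but they cannot be due to market size. We are not aware of an earlier determination of the steady state when population and memory grow together.

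Market size is central to the economic literature on the same question. Pagano [5] argues that liquidity draws traders to one of two identical markets. Ellison, Fudenberg and Möbius [6] show that the advantage of the larger auction can be too weak to force this outcome, which leaves a range of equilibria with two active markets. Alós-Ferrer and Kirchsteiger [7] study which of several different trading institutions survive under learning.

In this paper we show that long memory can make a vanishing size effect decide the outcome. In a market with $n$ participants, random imbalances between supply and demand lower the probability of trading by order $n^{-1/2}$. A decisive trader, meaning one with large $\beta$, leaves a market only after an unsuccessful spell of about $T=\log(r\beta)/r$ rounds. Over such a spell the small disadvantage compounds to a factor $\exp(\kappa T/\sqrt n)$ in the rate of leaving. This factor competes with the tendency of random choices to spread traders evenly. For identical traders and fair markets, in the regime (3) below, we solve this competition exactly on the large deviation scale. We use no mean field or diffusion approximation.

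The effective dynamics that we derive is a zero-range process, whose product form steady state goes back to Spitzer [8]. For prescribed hopping rates, such processes are known to show discontinuous condensation [9], multiple condensates [10] and condensates of saturated size [11]. Here the rates have to be obtained from the auction and the learning rule. The market shares are not themselves Markovian, and several traders can leave together. We control the resulting errors with a flux balance argument in the manner of Freidlin and Wentzell [12], whose theory is applied to a single trader in [1, 3].

## 3 Agent based model

We use the model of [1] with one class of traders and $M\ge2$ fair markets.

***Traders.*** In every round each of $N$ traders chooses a market and acts there as a buyer or a seller, with probability $1/2$ each. Bids are $\mathcal N(d,1)$ and asks are $\mathcal N(-d,1)$, where $d>0$. Roles and orders are drawn independently.

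***Markets.*** Each market sets its price $\pi$ midway between its average bid and its average ask. Bids above $\pi$ and asks below $\pi$ are valid. Valid orders are paired at random until one side is exhausted. An executed bid $b$ scores $b-\pi$ and an executed ask $a$ scores $\pi-a$. All other orders score zero, including those at a market that lacks buyers or sellers.

***Learning rules.*** Each trader has attractions $A_1,\dots,A_M\ge0$. After scoring $S$ at market $m$, the trader updates them by
$$A_k\leftarrow(1-r)A_k+rS\,\mathbf 1\{k=m\}.\tag{1}$$
Given their attractions, the traders choose markets independently, with
$$P(m)=e^{\beta A_m}\Big/\sum_k e^{\beta A_k}.\tag{2}$$
The $NM$ attractions form a Markov chain, and a *steady state* is any invariant law of this chain. One exists because the chain is Feller and its mean attractions stay bounded. The *market shares* $w=(w_1,\dots,w_M)$ are the fractions of traders who choose each market in a round. They lie in the probability simplex $\Delta$.

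***Parameter regime.*** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$q=\Phi(d),\qquad \kappa=\frac{2\varphi(0)\sqrt{q-\varphi(d)^2}}{1-q},\qquad n_*=\Big(\frac{\kappa\log(r\beta)}{r}\Big)^2 .$$
For example, $\kappa\approx1.95$ when $d=1/2$. We fix $M$, $d$, $\varepsilon>0$ and $x\in(0,\infty)$, and consider any sequence of parameters with
$$r\to0,\qquad r^{-2-\varepsilon}\le\beta\le e^{1/r},\qquad N/n_*\to x.\tag{3}$$

## 4 Analysis

The steady state is governed by the free energy
$$F(w)=\sum_{m=1}^M\Big(w_m\log w_m+2\sqrt{w_m/x}\Big).$$

**Theorem 1.** *Assume (3). For every sequence of steady states the following hold.*

*(i) With probability tending to one, every trader has a market whose attraction exceeds all that trader's other attractions by a fixed constant $\alpha>0$.*

*(ii) The market shares satisfy a large deviation principle with speed $N$ and rate function $F-\min F$. That is, for closed $B\subset\Delta$ and relatively open $O\subset\Delta$,*
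$$\limsup \tfrac1N\log P(w\in B)\le\min F-\inf_BF,\qquad \liminf \tfrac1N\log P(w\in O)\ge\min F-\inf_OF .$$

We give the argument in this section and defer its supporting estimates to the appendices.

The letters $c,C$ denote positive constants that do not depend on $r,\beta,N$, and statements are for sufficiently small $r$. Set
$$z_j=\beta r(1-r)^j,\qquad T=\#\{j\ge0:z_j\ge1\}.$$
Then (3) gives
$$T\sim\log(r\beta)/r,\quad T\asymp\sqrt N,\quad rT\to\infty,\quad N\le Cr^{-4},\quad\log(\beta N)\le CrT.$$
We call a quantity *negligible* if it is $O(e^{-c/r})$. It remains so after multiplication by a power of $N$.

### 4.1 Liquidity of a finite market

Let $S_1,\dots,S_n$ be the scores in one round at a market with $n$ participants, and let $\tau_n=P(S_1>0)$, so that $\tau_1=0$. The score in an infinite market is $S_\infty=(d+Z)_+$, with $Z$ standard normal. Appendix A proves the following.

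**Lemma 1.** *Uniformly in $n\ge2$:*

*(a) $\tau_n<q$, and $\sqrt n\,(q-\tau_n)\to\kappa(1-q)$ as $n\to\infty$.*

*(b) On $(0,\infty)$, $S_1$ has density at most $Ce^{-y}$. For bounded measurable $h$,*
$$\big|E[h(S_1);S_1>0]-E[h(S_\infty);S_\infty>0]\big|\le \frac C{\sqrt n}\Big(\int_0^\infty h(y)^2e^{-y}dy\Big)^{1/2}.$$

*(c) $P(S_1\ge1,S_2\ge1)\ge c$. For large $n$, also $P(S_1=S_2=0,\,S_3\ge1)\ge c$.*

*(d) $E\exp(-\sum_{i\in J}S_i)\le e^{-c|J|}$ for every set $J$ of participants.*

A trader who has long attended one market has $\beta A\approx\sum_jz_jS^{(j)}$ there, where the $S^{(j)}$ are past scores. The other attractions are almost zero. This suggests that the trader tries a given other market at the rate
$$\Gamma(n)=\prod_{j\ge0}\psi_n(z_j),\qquad \psi_n(z)=Ee^{-zS_1}.$$
We define $\psi_\infty$ and $\Gamma(\infty)$ in the same way from $S_\infty$.

For $z<1$, Lemma 1(b) with $h=1-e^{-zy}$ gives $\log(\psi_n/\psi_\infty)=O(z/\sqrt n)$. For $z\ge1$, taking $h=e^{-zy}$ gives
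$$\log\frac{\psi_n(z)}{\psi_\infty(z)}=\log\frac{1-\tau_n}{1-q}+O\big((nz)^{-1/2}\big).$$
Summing the geometric series of errors, we obtain
$$\log\frac{\Gamma(n)}{\Gamma(\infty)}=T\log\frac{1-\tau_n}{1-q}+O\Big(\frac1{r\sqrt n}\Big).$$
Since $rT\to\infty$, Lemma 1(a) yields
$$c\sqrt{N/n}\le\log\frac{\Gamma(n)}{\Gamma(\infty)}\le C\sqrt{N/n}\qquad(2\le n\le N).\tag{4}$$
It also yields, uniformly for $y=n/N$ bounded away from zero,
$$\frac{n\Gamma(n)}{N\Gamma(\infty)}=e^{g(y)+o(1)},\qquad g(y)=\log y+\frac1{\sqrt{xy}}.\tag{5}$$
Note that $F(w)=1+\sum_m\int_0^{w_m}g$. Finally, $e^{-CT}\le\Gamma(n)\le e^{-cT}$, because $\psi_n(z)\ge\max(1-q,e^{-Cz})$ and $\psi_n(1)\le e^{-c}$.

### 4.2 Loyalty and its loss

The *lead* of market $m$ for a trader is $A_m-\max_{k\ne m}A_k$. Fix $\alpha>0$ sufficiently small in terms of the constants in Lemma 1. We call a state *settled* if:

- every trader has a *home* market with lead at least $\alpha$;
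- no market is home to exactly one trader;
- all attractions are at most $N$.

The home counts $\mathbf n=(n_1,\dots,n_M)$ of a settled state lie in the set $\Omega_N$ of nonnegative integer vectors with sum $N$ and no entry equal to one.

**Lemma 2.** *Let $A^*$ be the largest attraction in the initial state. If $A^*\le N$, the state after $N^2$ rounds is settled except with negligible probability. For any initial state, the probability of being unsettled at all the times $N^2,2N^2,\dots,kN^2$ is at most $(1+A^*/N)(2/3)^k$.*

Start from a settled state. A trader *deviates* by choosing a market other than home. Let $t_1$ be the first round with a deviation, capped at $t_{\max}=\lfloor\exp N^{3/4}\rfloor$. The *epoch* ends at the first time $t_1+1+jN^2$, $j\ge1$, at which the state is settled. The next epoch starts there.

We compare an epoch with the following *elementary step*. Choose a source $m$ with probability proportional to $n_m\Gamma(n_m)$, taken to be zero for an empty market. Choose a target $k\neq m$ uniformly. With probability $\tau_{n_k+1}$, move one trader from $m$ to $k$; otherwise do nothing. If the move leaves a single trader at $m$, that trader also joins an occupied market, which we leave unspecified.

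**Proposition 1.** *Uniformly over settled initial states:*

*(a) Each outcome (source, target, move or no move) of the elementary step is realized by the epoch with at least $1-o(1)$ times its elementary probability. These events are disjoint, so all other behaviour has probability $o(1)$.*

*(b) If $n_k=0$ and $n_m\ge\sqrt N$, then with probability at least $e^{-CT}$ the only change is that two traders move from $m$ to $k$.*

*(c) Fix $w_0>0$. Let $L$ count the traders who deviate during the epoch and whose home initially has at least $w_0N$ members. Then $P(L\ge k)\le e^{-ck/r}$ for all $k\ge k_0$, where the constants $c,k_0$ may depend on $w_0$.*

*(d) The duration of the epoch has second moment $e^{o(N)}$.*

Lemma 2 and Proposition 1 are proved in Appendix B.

Throughout an epoch, the shares differ from $\mathbf n/N$ by at most $L/N+Mw_0$ in the maximum norm. So do the final home counts divided by $N$. Hence, for each fixed $\delta>0$,
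$$P(\text{either difference exceeds }\delta)\le e^{-c(\delta)N/r}.\tag{6}$$

### 4.3 Steady state of the market shares

Start the model in a steady state, wait until it is settled, and let $\mathbf n^{(0)},\mathbf n^{(1)},\dots$ be the counts at the starts of successive epochs. At fixed parameters, take a subsequential limit as $J\to\infty$ of
$$\frac1J\sum_{j<J}P(\mathbf n^{(j)}=\mathbf n,\ \mathbf n^{(j+1)}=\mathbf n').$$
The limit has equal marginals. We can therefore write it as $\nu(\mathbf n)Q(\mathbf n,\mathbf n')$, where $Q$ is a Markov kernel on $\Omega_N$ with invariant law $\nu$. Where $\nu(\mathbf n)=0$, we define $Q(\mathbf n,\cdot)$ from any settled state with counts $\mathbf n$.

Every row of $Q$ is a limit of mixtures of one-epoch laws, so it inherits their uniform bounds. Appendix C deduces the following from these bounds alone.

**Proposition 2.** *If $\mathbf n\in\Omega_N$ and $\mathbf n/N\to w$, then $\limsup N^{-1}\log\nu(\mathbf n)\le\min F-F(w)$. If $\mathbf n$ and $w$ also have the same empty markets, then $N^{-1}\log\nu(\mathbf n)\to\min F-F(w)$.*

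*Proof of Theorem 1.* The largest score in a round has conditional mean $O(\sqrt{\log N})$. By (1), a steady state therefore has $A^*\le N$ with probability $1-o(1)$. Lemma 2 and stationarity give (i).

For (ii), note that $F$ is continuous and $\Omega_N$ has polynomial size. Proposition 2 thus gives the stated principle for the law of $\mathbf n/N$ under $\nu$. It remains to pass from epochs to rounds. Let $B^\delta$ be the $\delta$-neighbourhood of a set $B\subset\Delta$.

The initial wait and the first $J$ epochs cover the first $J$ rounds. Count the rounds with shares in $B$, divide by $J$ and let $J\to\infty$. Using (6), Proposition 1(d) and Cauchy–Schwarz, we get
$$P(w\in B)\le e^{o(N)}\big[\nu(\mathbf n/N\in B^\delta)+e^{-c(\delta)N/r}\big].$$

Conversely, by Proposition 1(d) the first $J$ epochs end within $Je^{o(N)}$ rounds, with probability tending to one as $J\to\infty$. In the first round of an epoch the shares equal $\mathbf n/N$ with probability at least $1/2$. Hence $P(w\in B)\ge e^{-o(N)}\nu(\mathbf n/N\in B)$. These two bounds give (ii). ∎

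## 5 General number of markets $M$

We can now count the surviving markets. Define $x_0=0$, $x_M=\infty$ and
$$x_K=\left(\frac{2(\sqrt{K+1}-\sqrt K)}{\log(1+1/K)}\right)^2,\qquad1\le K<M .$$
The mean value theorem gives $K<x_K<K+1$.

**Theorem 2.** *Assume (3), with $x_{K-1}<x<x_K$ for some $1\le K\le M$. For every $\delta>0$ there is $c>0$ such that, in every steady state with $r$ sufficiently small, the market shares lie within $\delta$ of a permutation of*
$$(\underbrace{1/K,\dots,1/K}_{K},0,\dots,0)$$
*with probability at least $1-e^{-cN}$.*

*Proof.* By Theorem 1 it suffices to find the minimizers of $F$. Consider two shares $y$ and $s-y$, with $0<y<s/2$, and write $(s-y)/y=e^{4\xi}$. At fixed $s$, the derivative of $F$ with respect to $y$ is
$$g(y)-g(s-y)=\frac{2\sinh\xi\,\sqrt{2\cosh2\xi}}{\sqrt{xs}}-4\xi .$$
Divided by $\xi$, this is strictly increasing in $\xi>0$. As $y$ increases, the derivative can therefore change sign only from positive to negative, and there is no minimum with $0<y<s/2$.

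It follows that all positive shares of a minimizer are equal. With $K$ equal shares, $F=2\sqrt{K/x}-\log K$. Replacing $K$ by $K+1$ lowers this value for $x>x_K$ and raises it for $x<x_K$. The thresholds increase with $K$, which proves the claim. ∎

For three fair markets the outcome is:

| $x=\lim N/n_*$ | Shares, up to permutation |
|---|---|
| $x<x_1\approx1.428$ | $(1,0,0)$ |
| $x_1<x<x_2\approx2.458$ | $(1/2,1/2,0)$ |
| $x>x_2$ | $(1/3,1/3,1/3)$ |

Equal coexistence of all markets, as described in [1], thus holds for $x>x_{M-1}$. Below this threshold the symmetry between the markets is spontaneously broken. Once $M\ge x+1$, opening further markets changes neither the number of survivors nor their shares. When there are many survivors and spare markets remain, each survivor has about $n_*$ traders.

## 6 Summary and outlook

For identical decisive traders with long memory at fair markets, we have found the steady state market shares of the finite agent based model. In regime (3), a population of $N$ traders supports about $N/n_*$ markets, with a minimum of one and a maximum of $M$. Among markets with positive shares, the probabilities of trading differ by only $O(N^{-1/2})$. The mechanism is therefore absent from a theory that first sends $N$ to infinity, although it determines the shares at order one.

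The theorems concern steady states. We have not estimated the time needed to reach them, and individual changes of loyalty are already exponentially rare. The equal share state is a strict local minimum of $F$ whenever $x>M/4$. This suggests that full coexistence can persist for a long time even where it is not the steady state outcome.

The simulations in [1] use moderate $\beta$ and two classes of traders, and lie outside our assumptions. At fixed $\beta$ we expect a similar cascade when $N$ is of order $r^{-2}$, but we have not proved this. With two classes, the composition of each market also fluctuates, and the free energy may take a different form.

## Appendix A: One trading round

We prove Lemma 1. Write the orders as $s_i(d+Z_i)$, where $s_i=1$ for a buyer, $s_i=-1$ for a seller, and the $Z_i$ are standard normal. Let $n_B,n_S$ be the numbers of buyers and sellers. The event $n_Bn_S=0$ has probability $2^{1-n}$ and is absorbed in the errors below. Otherwise $\pi=(\bar Z_B-\bar Z_S)/2$, and order $i$ is valid when its surplus $Y_i=d+Z_i-s_i\pi$ is positive.

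Given the roles, a trader whose side has $k$ members has
$$Y_i\sim\mathcal N\Big(d,\ 1-\frac3{4k}+\frac1{4(n-k)}\Big).$$
On $y>0$ this density is at most $Ce^{-y}$. After averaging over roles, it differs from $\varphi(y-d)$ by at most $Ce^{-y}/n$.

Put $H_\pm(y)=n^{-1}\#\{i:s_i=\pm1,\ Z_i>y\}$. The number $D$ of valid bids minus valid asks satisfies
$$D/n=H_+(-d+\pi)-H_-(-d-\pi).$$
The Dvoretzky–Kiefer–Wolfowitz inequality [13] gives
$$P\big(\sup_y|H_\pm(y)-\Phi(-y)/2|>\delta\big)\le2e^{-2n\delta^2}.$$
Together with $E\pi^2=O(1/n)$, this implies $ED^2\le Cn$.

For small fixed $\delta$, both suprema and $|\pi|$ are at most $\delta$ outside an event of probability $Ce^{-cn}$. We call this the typical event. On it, each side has at least $cn$ valid orders and $|D|\le C\delta n$. At least $(\Phi(d-1)-C\delta)n$ traders have $Y_i\ge1$, so at least $cn$ traders score one or more.

**(a)** Asymptotic equicontinuity of the empirical process [13] and a Taylor expansion give
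$$D=\sum_is_i\big(\mathbf 1\{Z_i>-d\}-\varphi(d)Z_i\big)+o_P(\sqrt n).$$
The summands are independent and centred, with variance $q-\varphi(d)^2$. By the central limit theorem and the $L^2$ bound, $E|D|/\sqrt n\to\kappa(1-q)$. Exactly $|D|$ valid orders remain unexecuted, so $\tau_n=q-E|D|/n+O(1/n)$. This proves the limit.

For the strict inequality, suppose the smaller side has $k\ge1$ members. Since $1-3/(4k)\ge(1+1/k)^{-2}$, each of its orders is valid with probability at most $\Phi(d+d/k)\le q+d\varphi(d)/k$. The expected number of trades is thus at most $qk+d\varphi(d)$, a bound that also holds for $k=0$. Therefore
$$n\tau_n\le q\,(n-E|n_B-n_S|)+2d\varphi(d)<qn,$$
because $E|n_B-n_S|\ge1$, $q>1/2$ and $d\varphi(d)\le\varphi(1)<1/4$.

**(b)** Given the orders, a valid order remains unexecuted with probability at most $|D|$ divided by the larger of the two numbers of valid orders. This ratio has $L^2$ norm $O(n^{-1/2})$. Cauchy–Schwarz and the density estimates give (b).

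**(c)** As $n\to\infty$, we have $\pi\to0$ in probability, and the probability that a given order is valid but unexecuted tends to zero. Both probabilities in (c) therefore have positive limits. The first is also positive for each $n\ge2$, since traders 1 and 2 can be the only valid buyer and seller, each with surplus above one.

**(d)** Exchangeability, Maclaurin's inequality and the typical event give
$$E\prod_{i\in J}e^{-S_i}\le E\Big(\frac1n\sum_ie^{-S_i}\Big)^{|J|}\le(1-c)^{|J|}+Ce^{-cn}.$$
For nonempty $J$ the left side is also at most $1-c$, by (c). Together these bounds imply (d). ∎

## Appendix B: Changes of loyalty

The probability that some score exceeds $N$ within $2t_{\max}$ rounds is at most $e^{-cN^2}$. This is far below the probabilities estimated in Proposition 1(a)–(c), and we discard this event in those proofs. Off it, attractions that start at most $N$ remain so.

### B.1 Proof of Lemma 2

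Call a trader *committed* to $m$ if the lead $G$ of $m$ is at least $\alpha/(r\beta)$. Call a trader *accompanied* in a round if someone else chooses the same market.

A trader who chooses $m$ has $G\leftarrow(1-r)G+rS$. The probability of choosing another market is at most $Me^{-\beta G}$. Let $\mathcal E_t$ be the event that the trader chooses $m$ and is accompanied in rounds $0,\dots,t-1$. Lemma 1(d) gives, for $z>0$,
$$E[e^{-zG(t)/r};\mathcal E_t]\le\exp\Big(-\frac zr(1-r)^tG(0)-c\,\#\{j<t:z(1-r)^j\ge1\}\Big).\tag{7}$$

Suppose the trader is initially committed. With $z=\beta r$, the exponent is at most $-\alpha(1-r)^t/r-c\min(t,T)$. Hence the probability of $\mathcal E_t$ followed by a choice other than $m$ is negligible. With $z=4$ and $t\ge1/r$, we get $P(\mathcal E_t,\,G(t)<\alpha)\le e^{(4\alpha-c)/r}$, which is negligible for small $\alpha$. A union bound proves the following.

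**Locking property.** *Except with negligible probability, two traders committed to the same market both stay there for $N^2$ rounds, and both have lead at least $\alpha$ at all times between $1/r$ and $N^2$.*

Now start with $A^*\le N$. Except with negligible probability, during $N^2$ rounds no score exceeds $N$, and no trader picks a market whose attraction is more than $r/2$ below that trader's best. Indeed, each choice has probability at most $Me^{-\beta r/2}$ of doing so.

Barring such choices, whenever a trader is accompanied, there is probability at least $c$ that the trader and a companion both score at least one. Both then have lead at least $r/2$ and are committed. A trader who is unaccompanied for $N$ consecutive rounds has all attractions below $1/\beta$, and so is accompanied in the next round with probability at least $1/(eM)$.

Every stretch of $N+1$ rounds thus gives each trader a conditional probability at least $c$ of joining a committed pair, unless one of the excluded events occurs. Except with negligible probability, all traders have done so by time $N^2/2$. The locking property proves the first assertion.

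For an arbitrary initial state, the largest attraction $A^{*\prime}$ after $N^2$ rounds has mean at most $(1-r)^{N^2}A^*+C\sqrt{\log N}$. Treating $A^*\le N$ and $A^*>N$ separately gives
$$E[1+A^{*\prime}/N;\ \text{unsettled}]\le\tfrac23(1+A^*/N).$$
Iteration proves the second assertion. ∎

At time $t_1+1\le t_{\max}+1$ of an epoch we have $EA^*\le CN$. Proposition 1(d) follows.

### B.2 Proof of Proposition 1(a)

Consider an auxiliary process in which everyone is kept at home and scores are capped at $N$. Scores in different rounds are then independent. In each round every trader also draws a *wish* from (2), which has no effect. We couple this process to the true one, with wishes as choices, up to and including the choices in round $t_1$.

For $t\ge N$ put
$$B_i(t)=\sum_{j<N}z_jS_i(t-1-j),$$
and let $\Gamma_i=\Gamma(n_m)$ if $i$ has home $m$. Since $\beta N(1-r)^N\to0$, the home attraction multiplied by $\beta$ is $B_i(t)+o(1)$. Every other attraction multiplied by $\beta$ is $o(1)$. Given the scores, the probability that $i$ wishes for a given other market therefore lies between
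$$(1-o(1))(e^{-B_i(t)}-Me^{-2B_i(t)})\quad\text{and}\quad(1+o(1))e^{-B_i(t)}.$$

For $N\le s\le t$ and all traders $i,j$, including $j=i$,
$$Ee^{-B_i(t)}=(1+o(1))\Gamma_i,\qquad Ee^{-B_i(t)-B_j(s)}\le\Gamma_ie^{-c/r}.\tag{8}$$
The first relation holds because $\sum_{l\ge N}z_l\to0$. For the second, consider the rounds in which the coefficient $z'$ of $S_j$ in $B_j(s)$ lies in $[1,2]$. There are at least $c/r$ of them. Because $s\le t$, the coefficient $z$ of $S_i$ in $B_i(t)$ is at most 2 in these rounds. Lemma 1(b),(c) then give
$$Ee^{-zS_i}-Ee^{-zS_i-z'S_j}\ge E[e^{-2S_i}(1-e^{-S_j})]\ge c.$$
Multiplying over rounds proves (8).

Call the epoch *regular of type $(i,k)$* if, for some $t$ with $2N\le t<t_{\max}$:

- $t_1=t$, and the only deviation in this round is by trader $i$, to market $k$;
- $B_j(t)\ge3\alpha/r$ for all traders $j$;
- $B_i(t)\le C_1T$, where $C_1$ is a large constant.

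To bound its probability from below, start from the event that $t_1\ge t-N$ and $i$ wishes for $k$ in round $t$. By independence and (8), this has probability $(1+o(1))\Gamma_iP(t_1\ge t-N)$. Three possibilities must be removed:

1. There is another wish to deviate in rounds $t-N,\dots,t$. This is bounded by (8) and a union bound.
2. Some $B_j(t)<3\alpha/r$. Here (8) gives $E[e^{-B_i(t)};B_j(t)<3\alpha/r]\le\Gamma_ie^{(3\alpha-c)/r}$.
3. $B_i(t)>C_1T$. Here $E[e^{-B_i(t)};B_i(t)>C_1T]\le e^{-C_1T}$, while $\Gamma_i\ge e^{-CT}$.

Together they cost a negligible multiple of $\Gamma_iP(t_1\ge t-2N)$.

Let $\Theta=\sum_{2N\le t<t_{\max}}P(t_1\ge t-N)$. The locking property makes $P(t_1<2N)$ negligible, so $\Theta\ge1/2$. Summing over $t$ gives
$$P(\text{regular of type }(i,k))\ge(1-o(1))\Gamma_i\Theta .\tag{9}$$
In particular $\Theta\le e^{CT}$. Hence
$$Et_1\le e^{CT},\tag{10}$$
and $P(t_1=t_{\max})\to0$. The upper bound on wishes now yields
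$$1-o(1)\le(M-1)\,\Theta\sum_j\Gamma_j .$$
Combined with (9), this gives the required probabilities of source and target.

In a regular epoch, the deviator trades at $k$ with probability $\tau_{n_k+1}$. Without a trade, everyone is still committed to their home after this round. With a trade, the score exceeds $r^{\varepsilon/2}$ with conditional probability $1-o(1)$, by Lemma 1(b),(c). The lead of $k$ is then at least $r^{1+\varepsilon/2}-CT/\beta$. By (3), $T/\beta=O(r^{1+\varepsilon}\log(1/r))$, so the deviator is committed to $k$.

Every trader now has a committed companion, except possibly one who was left alone at the source. The locking property and Lemma 2 show that, except with negligible conditional probability, the epoch ends $N^2$ rounds later with the stated counts. ∎

### B.3 Proof of Proposition 1(b)

Let $t_0=\lceil\log(\beta N)/r\rceil=O(T)$. In the auxiliary process, condition on two fixed traders of $m$ scoring zero in each of the first $t_0$ rounds. By Lemma 1(c), this has probability at least $e^{-CT}$.

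The rounds remain independent under this conditioning, and every other trader still scores at least one with probability at least $c$. Thus (7) still applies to the other traders. With probability $1-o(1)$, none of them deviates up to round $t_0$ and all remain committed.

The two selected traders stay at home in the first $t_0$ rounds with probability at least $M^{-2t_0}$, since home remains their most attractive market. Their attractions are then at most $1/\beta$. With probability at least $c$, both next choose $k$ and score at least one, which commits them to $k$. The locking property completes the proof. ∎

### B.4 Proof of Proposition 1(c)

It suffices to treat $k\le w_0N/2$, since larger $k\le N$ follow by reducing $c$. By Lemma 2, the epoch ends within $kN^2$ rounds after round $t_1$, except with probability $e^{-ck/r}$.

Suppose it does, and that $L\ge k$. Let $J$ consist of the first $k$ traders counted by $L$, with ties broken arbitrarily. Their first deviations occur in rounds $u_i\in[t_1,t_1+kN^2]$. Before round $u_i$, trader $i$ is at home and accompanied, because fewer than $k$ members of that market have left. Its lead therefore satisfies
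$$\beta G_i(u_i)\ge\alpha(T-u_i)_++\sum_{(u_i-T)_+\le s<u_i}S_i(s).$$
The first term comes from the initial lead, using $\beta(1-r)^{u_i}=\sum_{j\ge u_i}z_j$.

Fix the value $t$ of $t_1$, the set $J$ and the rounds $u_i$. Take conditional expectations backwards in time. Bound each deviation probability by $Me^{-\beta G_i(u_i)}$, and the resulting product of score factors in each round by Lemma 1(d). The event has probability at most
$$P(t_1\ge t-T)\,(Me^{-cT})^k.$$
Sum over $t$, $J$ and the $u_i$, using (10). The result is at most $e^{CT}(2MN^4e^{-cT})^k$, which is at most $e^{-ckT/2}$ once $k$ exceeds a constant. ∎

## Appendix C: Freidlin–Wentzell estimates

We prove Proposition 2. Functions on $\Delta$ and subsets of $\Delta$ are applied to counts through $\mathbf n/N$.

Call $w\in\Delta$ *critical* if $g(w_m)$ is the same for all $m$ with $w_m>0$. The set $\mathcal C$ of critical points contains the vertices and the minimizers of $F$.

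This set is finite. Since $g$ first decreases and then increases, the positive coordinates of a critical point take at most two values. If there are two, with multiplicities $j$ and $l$, then $g(y)-g((1-jy)/l)=0$. The left side is analytic on $(0,1/j)$ and diverges at both ends, so it has finitely many zeros.

### C.1 Lower bounds on transitions

Define
$$R(\mathbf n,\mathbf n')=\sup_{t\ge0}e^{-t/\sqrt N}Q^t(\mathbf n,\mathbf n').$$
This quantity is supermultiplicative, and $\nu(\mathbf n')\ge\nu(\mathbf n)R(\mathbf n,\mathbf n')$.

Let the cost $I(w,w')$ be the supremum of $\limsup[-N^{-1}\log R(\mathbf n,\mathbf n')]$ over sequences in $\Omega_N$ with $\mathbf n/N\to w$ and $\mathbf n'/N\to w'$, where $\mathbf n'$ has the same empty markets as $w'$. The cost satisfies the triangle inequality.

**Lemma 3.** *(a) $I(w,w)=0$, and both $I(w,w')$ and $I(w',w)$ tend to zero as $w'\to w$.*

*(b) For each $w$ there is $v\in\mathcal C$ with*
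$$I(w,v)=0,\qquad I(v,w)\le F(w)-F(v).\tag{11}$$

*Proof.* (a) Fix $w$. Call the markets with $w_m=0$ small and the others large. We connect two count vectors within $\delta N$ of $Nw$, for small $\delta$, in three stages. Constants may depend on $w$.

First, empty the small markets. By (4), every occupied market has $n\Gamma(n)\ge cN\Gamma(\infty)$, and every large market has $n\Gamma(n)\le CN\Gamma(\infty)$. While a small market is occupied, a step therefore has probability at least $c$ of reducing the total population of the small markets, with no loss to a large one. At most $M\delta N$ steps are needed.

Second, give all but one of the large markets their target counts. This takes $O(\delta N)$ transfers, each of probability at least $c$.

Third, create the required small markets from the remaining large one, in decreasing order of target size. Seed each with two traders by Proposition 1(b). When it has $j$ members, it is the smallest occupied market. By (4), adding one more has probability at least $c\exp(-C\sqrt{N/j})$.

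The route takes $O(\delta N)$ steps and has probability at least $\exp(-C\sqrt\delta N-o(N))$. This proves (a).

(b) Suppose $w$ has $K\ge2$ occupied markets, and work on the corresponding open face of $\Delta$. Consider the zero-range chain that moves one trader from occupied $m$ to occupied $k\neq m$ with probability
$$\frac q{M-1}\,\frac{e^{g(n_m/N)}}{\sum_le^{g(n_l/N)}},$$
and otherwise stays put. Sums here run over occupied markets. On compact subsets of the face, each transition probability of $Q$ is at least $1-o(1)$ times that of this chain, by (5) and Proposition 1(a).

The zero-range chain satisfies detailed balance with weights
$$\Big(\sum_le^{g(n_l/N)}\Big)\prod_m\prod_{j=1}^{n_m}e^{-g(j/N)}=e^{N(1-F(\mathbf n))+o(N)}.\tag{12}$$
Its jumps are bounded and their probabilities are locally Lipschitz. By the law of large numbers for such chains [14], over $O(N)$ steps its shares follow, in probability, the solution of
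$$\dot w_k=\frac q{M-1}\Big(1-\frac{Ke^{g(w_k)}}{\sum_le^{g(w_l)}}\Big),$$
as long as this solution stays inside the face. Chebyshev's sum inequality shows that $F$ strictly decreases along the flow, except at critical points.

Let $w'$ be a later point on the trajectory from $w$. There are polynomially many possible endpoints. Hence some endpoint $\mathbf n'$ with $\mathbf n'/N\to w'$ is reached with probability $e^{-o(N)}$ by paths close to the trajectory. Reversing these paths multiplies their probability by $e^{-N(F(w)-F(w'))+o(N)}$, by (12). Passing to $Q$ costs only $e^{-o(N)}$. Together with (a), this gives
$$I(w,w')=0,\qquad I(w',w)\le F(w)-F(w').$$

By (a), the same holds when $w'$ is a limit point of the trajectory. If the trajectory stays in a compact subset of the face, its limit points are critical. Otherwise it has a limit point on a smaller face. Induction on $K$ proves (b), since vertices are critical. ∎

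### C.2 Upper bounds on transitions

**Lemma 4.** *For every $\eta>0$ and every open neighbourhood $U$ of $\mathcal C$, there is a function $V$ on $\Delta$ with $|V-F|\le\eta$ such that*
$$\sum_{\mathbf n'}Q(\mathbf n,\mathbf n')e^{N(V(\mathbf n')-V(\mathbf n))}$$
*is at most $C$ everywhere and at most $1-c$ outside $U$. The constants may depend on $\eta$ and $U$.*

*Proof.* Choose $w_0<1/M$ so small that $g$ decreases on $(0,w_0]$, that $g\le g(w_0)$ on $[w_0,1]$, and that $g\le g(w_0)-1$ on $[1/M,1]$. For $0<\rho<1/2$ put
$$\lambda(y)=(1-\rho)\min\{g(y),g(w_0)\},\qquad V(w)=1+\sum_m\int_0^{w_m}\lambda .$$
Then $|V-F|\le\eta$ if $\rho$ and $w_0$ are small enough.

Up to a constant, $V=-\sum_m\chi(w_m)$, where $\chi(y)=\int_0^y(\lambda(w_0)-\lambda)$. The function $\chi$ is Lipschitz and nondecreasing. It vanishes on $[0,w_0]$ and has slope at least $1/2$ on $[1/M,1]$.

The increment of $NV$ over an epoch is therefore at most $CL$. By Proposition 1(c), its exponential has bounded second moment. This proves the bound $C$. By Cauchy–Schwarz, it also lets us replace the epoch by the elementary step, with error $o(1)$.

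Suppose first that some occupied market has share below $w_1$, where $w_1\ll w_0$. By (4), the probability that the source has share at least $w_0$ can be made arbitrarily small by choosing $w_1$ small. A step from a source with share below $w_0$ cannot increase $V$. With probability at least $c$, such a step moves a trader to the largest market and lowers $NV$ by at least $1/2$. This gives the bound $1-c$ for a sufficiently small fixed $w_1$.

Otherwise all occupied markets have share at least $w_1$. Write $g_m=g(w_m)$ and $\lambda_m=\lambda(w_m)$. By (5), the sum in the lemma equals
$$1-\frac{q}{(M-1)\sum_le^{g_l}}\sum_{m<k}(e^{\lambda_m}-e^{\lambda_k})(e^{g_m-\lambda_m}-e^{g_k-\lambda_k})+o(1),$$
with sums over occupied markets. As functions of $g$, $\lambda$ is nondecreasing and $g-\lambda$ is strictly increasing. Every summand is thus nonnegative, and all vanish only if all the $\lambda_m$ agree. Since the largest market has $g_m<g(w_0)$, this forces all the $g_m$ to agree, so that $w\in\mathcal C$. Compactness gives the bound $1-c$ outside $U$. ∎

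Lemma 4 implies that the chain $Q$ reaches $U$ from every state. An *excursion* starts in $U$ and ends at the next visit to $U$. Summing the geometric series given by Lemma 4, we find for an excursion from $\mathbf n\in U$ that
$$E[\text{number of visits to }\mathbf n']\le Ce^{N(F(\mathbf n)-F(\mathbf n')+2\eta)}.\tag{13}$$

### C.3 Flux balance

For each $v\in\mathcal C$, choose counts $[v]$ with the same empty markets as $v$ and $[v]/N\to v$. It suffices to prove Proposition 2 along subsequences on which all the limits
$$u_v=F(v)+\lim N^{-1}\log\nu([v])$$
exist. These limits are finite. Indeed, some state has at least inverse polynomial $\nu$-probability, and all costs $I$ are finite by Lemma 3(a) and the connectedness of $\Delta$. Let $u=\max_vu_v$.

Fix $\eta>0$. By Lemma 3(a) and compactness, we can choose arbitrarily small disjoint neighbourhoods $U_v$ of the critical points on which, eventually,
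$$\nu(\mathbf n)\le e^{N(u_v-F(\mathbf n)+\eta)}.\tag{14}$$
Let $U$ be their union. Kac's formula expresses $\nu(\mathbf n')$ as the expected number of visits to $\mathbf n'$ after the start of an excursion, summed over starting points with weight $\nu$. Hence (13) and (14) give, for all $\mathbf n'$,
$$\nu(\mathbf n')\le e^{N(u-F(\mathbf n')+4\eta)}.\tag{15}$$

We claim that every $u_v$ equals $u$. Otherwise split $\mathcal C$ into $\mathcal H=\{v:u_v=u\}$ and its nonempty complement $\mathcal L$, and put $u'=\max_{\mathcal L}u_v<u$. Write $U_{\mathcal H}$ and $U_{\mathcal L}$ for the corresponding unions of neighbourhoods.

Let $\Delta_{\mathcal H}$ be the set of $w$ that satisfy (11) for some $v\in\mathcal H$, and define $\Delta_{\mathcal L}$ likewise. By Lemma 3, these sets are closed, contain $\mathcal H$ and $\mathcal L$ respectively, and cover $\Delta$. They therefore intersect. Let $h$ be the minimum of $F$ on their intersection.

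Let $f$ be the stationary rate, per step of $Q$, of excursions from $U_{\mathcal H}$ to $U_{\mathcal L}$. It equals the rate in the opposite direction, since the two kinds of excursion alternate.

*Lower bound on $f$.* Passing through a point of the intersection where $F=h$, we find $v\in\mathcal H$ and $v'\in\mathcal L$ with $I(v,v')\le h-F(v)$. A path of $t$ steps from $[v]$ to $[v']$ contains an excursion from $U_{\mathcal H}$ to $U_{\mathcal L}$. Thus $tf\ge\nu([v])Q^t([v],[v'])$. Since $t\le\sqrt Ne^{t/\sqrt N}$,
$$f\ge N^{-1/2}\nu([v])R([v],[v'])\ge e^{N(u-h)-o(N)}.$$

*Upper bound on $f$.* Choose $\delta>0$ so that $F\ge h-\eta$ at all points within $\delta$ of both $\Delta_{\mathcal H}$ and $\Delta_{\mathcal L}$. Take the $U_v$ to have radius at most $\delta$. An excursion from $U_{\mathcal L}$ to $U_{\mathcal H}$ must then either visit a state with $F\ge h-\eta$ or make a jump larger than $\delta N$. Such jumps have stationary rate at most $e^{-c(\delta)N/r}$, by (6). With (13) and (14), this gives
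$$f\le e^{N(u'-h+5\eta)}+e^{-c(\delta)N/r}.$$

For small $\eta$ the two bounds contradict each other, which proves the claim.

Since $\nu\le1$, we now have $u\le F(v)$ for every $v\in\mathcal C$, and so $u\le\min F$. Summing (15) over all states gives $u\ge\min F$. As $\eta$ is arbitrary, (15) is the upper bound in Proposition 2.

Finally, let $\mathbf n/N\to w$, where $\mathbf n$ has the same empty markets as $w$, and choose $v$ as in (11). Then
$$\nu(\mathbf n)\ge\nu([v])R([v],\mathbf n)\ge e^{N(\min F-F(w))-o(N)},$$
which is the matching lower bound. ∎
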